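\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Lossless rounding algorithms for identifying subcohorts in clinical trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give efficient algorithms for Worah's subcohort identification problem that raise the approximation factor from $0.82$ to $1$. The earlier guarantee concerns a random subcohort that obeys weakened separation constraints in expectation. Our first algorithm attains factor $1$ in the same sense, without weakening the constraints. Our second algorithm is deterministic and outputs a subcohort defined by a linear test. Its objective value is always at least the optimum. When the optimal subcohort is small, as the earlier theorem assumes, its sensitivity and specificity are also at least those of the optimum. We then determine the exact polynomial time trade-off between the two expected error rates of a test, and the exact cost of enforcing the separation constraints on every patient.
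\end{abstract}

\section{Introduction}
A linear test gives each point of $\RR^d$ a score and selects the points whose score is below a threshold. When the points are patients of two kinds, the two kinds usually overlap too much for any such test to tell them apart. One can still hope to select a group that contains many patients of the first kind (high sensitivity) and few of the second (high specificity), using a weight vector of small $\ell_1$ norm (a proxy for sparsity).

Worah~\cite{worah} formulated this task as a quadratic integer program with linear separation constraints, and rounded its semidefinite programming (SDP) relaxation. The main theorem of~\cite{worah} states that the sensitivity obtained is at least $0.82$ times that of the optimal subcohort, provided the latter is small. In this paper we remove the loss entirely (Theorem~\ref{thm:main}). We also prove matching algorithmic and hardness results for the specificity, the objective value and the separation constraints (Theorems~\ref{thm:spec}, \ref{thm:cut} and~\ref{thm:sep}).

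\subsection{Related literature}
The closest work is~\cite{worah}, and we know of no later improvement for its program. The objective there is an instance of MAX DI-CUT. For that problem, hyperplane rounding gives the factor $0.796$~\cite{gw}.\footnote{The calculation of $0.82$ in~\cite{worah} places the three vectors of each term on a circle, whereas $0.796$ allows arbitrary triples. We compare against $0.82$ as stated and do not use its proof.} Brakensiek, Huang, Potechin and Zwick~\cite{bhpz} reach $0.87446$, and show that $0.87461$ is Unique Games hard. Thus a better general purpose rounding cannot be expected to give factor $1$. We use instead the fact that the graph is complete bipartite, so that the objective is a product of two linear functions.

Our algorithms are built from standard tools. Thresholding the solution of a linear program at a random point is used by Kalai et al.~\cite{kkms}, and Kanade and Thaler~\cite{kt} use linear programs with one-sided hard constraints. We also use systematic sampling~\cite{madow} and mixtures of classifiers~\cite{pf}. Our relaxation is a constrained hinge loss minimization. Ben-David et al.~\cite{blss} show that the hinge loss is nearly optimal among convex losses for margin classification; our lower bounds, for the program of~\cite{worah}, apply to all efficient algorithms. Diakonikolas, Kane and Manurangsi~\cite{dkm} learn $\ell_1$-bounded half-spaces in time exponential in the inverse square of the normalized margin. We make no assumption on that margin.

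Finding the best half-space is hard to approximate in general~\cite{fgkp,gr,fgrw}. Our reductions follow the method of folding over Smooth Label Cover~\cite{ks,grsw,brs}, and Lemma~\ref{lem:sub} is a scale-free variant of the decoding argument in~\cite{grsw,brs}. Drawing a scale from a geometric progression is a device found in~\cite{dosw}. The new ingredient is Lemma~\ref{lem:hard}, which confines the performance of all tests to a region determined by a curve of our choice.

\section{Overview of our results}
{\em Motivation:} Let $U$ be the patients with a condition, say metastasis, and let $V$ be the others. The program of~\cite{worah} asks for a subcohort together with weights that separate it by a prescribed margin. The algorithm of~\cite{worah} rounds the memberships but keeps the weights from the relaxation. Its analysis controls the separation constraints only in expectation, and with a factor $2/\pi$. So the output need not be feasible, and it need not be the set of patients selected by any test.

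This leaves three questions. How well can one do with constraints that hold in expectation? How well can one do with a subcohort defined by a test, which can be applied to a new patient? How well can one do with constraints that hold for every patient? In each case the benchmark is the optimum of the original program.

{\em Contribution:} Our answers are as follows.
\begin{itemize}
\item With constraints in expectation, both $0.82$ and $2/\pi$ can be replaced by $1$ (Theorem~\ref{thm:main}(a)).
\item A deterministic algorithm finds a test whose objective value is at least the optimum. If the optimal subcohort has at most a fifth of $U$, the same test has at least its sensitivity and its specificity (Theorem~\ref{thm:main}(b)). It matters that these bounds hold together, since sensitivity alone is maximized by selecting everyone.
\item Given the two error rates of the optimum, a randomized test achieves $2/3$ of each in expectation, with no size hypothesis. The constant $2/3$ is best possible, and we find all achievable pairs of error rates (Theorem~\ref{thm:spec}).
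\item If the optimum cuts a fraction $\kappa\ge 1/4$ of the edges, the best fraction that an efficiently found test can guarantee is $(4\sqrt\kappa-1)/3$ (Theorem~\ref{thm:cut}).
\item With constraints for every patient, we find the exact trade-off between margin and size (Theorem~\ref{thm:sep}). No constant factor is possible unless $\mathrm{P}=\mathrm{NP}$, even after the $2/\pi$ weakening. Hence some relaxation of feasibility is necessary, both here and in~\cite{worah}.
\end{itemize}

{\em Organization:} Section~\ref{sec:theory} gives the problem, the algorithms and the theorems. Section~\ref{sec:concl} discusses limitations. The proofs are in the appendix.

\section{Underlying theoretical problem}\label{sec:theory}
The input consists of disjoint nonempty vertex sets $U,V$ with $n$ vertices in all, a rational point $x_i\in\RR^d$ for each vertex, and rationals $\theta,s>0$. Points may coincide. The \emph{score} of $i$ under $h\in\RR^d$ is $\langle h,x_i\rangle$. For a subcohort $S\subseteq U\cup V$, write $S_U=S\cap U$ and $S_V=S\cap V$, and put $z_i=1$ on $S$ and $z_i=-1$ elsewhere. Call $S$ \emph{feasible} if some $h$ with $\|h\|_1\le s$ satisfies
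\begin{equation}\label{eq:sep}
\langle h,x_u\rangle\le-\theta z_u\quad(u\in U),\qquad
\langle h,x_v\rangle\ge\theta(1-z_v)\quad(v\in V).
\end{equation}
The program of~\cite{worah} maximizes the following over feasible subcohorts:\footnote{In~\cite{worah}, signs are taken relative to a vertex $u_0\in S_U$, which is found by enumeration. We set $z_{u_0}=1$, impose~\eqref{eq:sep} on all of $U$ as the SDP there does, and optimize over all choices of $u_0$ at once.}
\[
\sum_{u\in U,\,v\in V}\frac{(z_u-z_v)^2+(1-z_v)^2-(z_u-1)^2}{3}
=\frac23\sum_{u,v}(1+z_u)(1-z_v)=\frac83\,|S_U|\,|V\setminus S|.
\]
We normalize by setting
\[
p(S)=\frac{|S_U|}{|U|},\qquad q(S)=\frac{|V\setminus S|}{|V|},\qquad \cut(S)=p(S)\,q(S).
\]
The \emph{error rates} of $S$ are $1-p(S)$ and $1-q(S)$. As in~\cite{worah}, its \emph{sensitivity} is $|S_U|/n$ and its \emph{specificity} is $|S_U|/|S|$. A \emph{test} is a set
\[
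T(h,t)=\{i:\langle h,x_i\rangle\le t\},\qquad \|h\|_1\le s,\quad t\in\RR.
\]
A test need not be feasible, so it can outperform the optimum of the program.

In place of the SDP we use the polytope $\cP$ of all $(h,a,b)\in\RR^d\times[0,1]^U\times[0,1]^V$ with
\begin{equation}\label{eq:lp}
\|h\|_1\le s,\qquad \langle h,x_u\rangle\le\theta(1-2a_u)\quad(u\in U),\qquad
\langle h,x_v\rangle\ge2\theta b_v\quad(v\in V).
\end{equation}
Let $\bar a$ and $\bar b$ be the averages of $a$ and $b$. A feasible $S$ gives a point of $\cP$ with $(\bar a,\bar b)=(p(S),q(S))$, by taking the indicators of $S_U$ and $V\setminus S$.

\begin{algorithm}[htb]
\caption{Identify subcohort}\label{alg:label}
\begin{algorithmic}[1]
\Statex {\bf Input:} An instance, and optionally a target $k$ for $|S_U|$.
\State For each integer $j$ for which it is defined, compute $\ell(j)=\max\{\sum_v b_v:(h,a,b)\in\cP,\ \sum_u a_u=j\}$.
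\State If $k$ is not given, let $k$ be the largest maximizer of $j\,\ell(j)$. Let $(h,a,b)$ attain $\ell(k)$.
\State Lay half-open intervals of lengths $a_u$ end to end. Draw $r$ uniformly from $[0,1)$, and let $S_U$ consist of the $u$ whose interval meets $r+\mathbb{Z}$.
\State Choose $V\setminus S$ in the same way from the lengths $b_v$.
\State \Return $S,h$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Identify test}\label{alg:test}
\begin{algorithmic}[1]
\Statex {\bf Input:} An instance.
\State Maximize $\bar a+\bar b$ over $\cP$, obtaining weights $h_1$. Maximize $\bar b$ over $\cP$, obtaining weights $h_2$.
\State Find $w$ with $\|w\|_1\le s$ under which distinct points have distinct scores.
\State List the sets $T(h,t)$ with $h\in\{h_1,h_2,w,-w\}$ and $t\in\RR$. Call one \emph{admissible} if $p\ge1/5$.
\State \Return an admissible test with the largest cut
\end{algorithmic}
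\end{algorithm}

Both algorithms run in polynomial time. For $w$ one can take a multiple of $(1,r,\dots,r^{d-1})$ for some $r\in\{0,\dots,dn^2\}$, since each pair of distinct points rules out fewer than $d$ values of $r$. Throughout, parameters supplied to an algorithm are rational, and a randomized algorithm may sample from an explicit finite distribution with rational probabilities.

\begin{theorem}[Sensitivity]\label{thm:main}
Let $S^*$ be any feasible subcohort, for example an optimal one.
\begin{enumerate}
\item[(a)] The output of Algorithm~\ref{alg:label} satisfies $\|h\|_1\le s$, and satisfies~\eqref{eq:sep} with $\EE z_i$ in place of $z_i$. With no target given, $\EE\cut(S)\ge\cut(S^*)$, and if $|S^*_U|\le|U|/4$ then always $|S_U|\ge|S^*_U|$. With target $k=|S^*_U|$, of any size, always $|S_U|=|S^*_U|$ and $|S_V|\le|S^*_V|$.
\item[(b)] The test $S$ output by Algorithm~\ref{alg:test} satisfies $\cut(S)\ge\cut(S^*)$. If $S^*\neq\emptyset$ and $|S^*_U|\le|U|/5$, then also
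\[
|S_U|\ge|S^*_U|\qquad\text{and}\qquad\frac{|S_U|}{|S|}\ge\frac{|S^*_U|}{|S^*|}.
\]
\end{enumerate}
\end{theorem}

The next theorem describes the full trade-off between missed patients and false positives.

\begin{theorem}[Specificity]\label{thm:spec}
Fix $\varepsilon,\delta\in(0,1)$ and $e_U,e_V\in[0,1]$. Consider the instances having a feasible subcohort with error rates at most $(\varepsilon,\delta)$. If $(e_U,e_V)$ is coordinatewise at least some point of
\begin{equation}\label{eq:hull}
\operatorname{conv}\left\{\left(\tfrac23\varepsilon,\tfrac23\delta\right),\ (2\varepsilon,0),\ (0,2\delta),\ (1,0),\ (0,1)\right\},
\end{equation}
then a randomized polynomial time algorithm outputs, on every such instance, a test with expected error rates at most $(e_U,e_V)$. Otherwise there is no such algorithm unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{remark}
The point $(\frac23\varepsilon,\frac23\delta)$ is attained with weights $h$ from $\cP$ and a threshold uniform in $[-\theta,2\theta)$. This test can be made sparse by Maurey's sampling argument~\cite{pisier}. Suppose $\|x_i\|_\infty\le X$ for all $i$, and $h\ne0$. Draw $r$ independent indices $j$ with probabilities proportional to $|h_j|$, and replace $h$ by the average of the vectors $\|h\|_1\sign(h_j)e_j$. Each score keeps its mean and has variance at most $s^2X^2/r$. The new test uses at most $r$ markers, and each expected error rate grows by at most $sX/(3\theta\sqrt r)$.
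\end{remark}

When the optimal cut is large, Algorithm~\ref{alg:test} exceeds it by the largest amount that can be guaranteed.

\begin{theorem}[Cut value]\label{thm:cut}
Fix $\kappa\in[1/4,1)$ and $\gamma>0$. On instances whose optimal cut is at least $\kappa$, Algorithm~\ref{alg:test} outputs a test with cut at least $(4\sqrt\kappa-1)/3$. On the same instances, it is NP-hard to find a test with cut at least $(4\sqrt\kappa-1)/3+\gamma$.
\end{theorem}

Finally, for $\rho\in(0,1]$, call $S$ \emph{$\rho$-feasible} if some $h$ with $\|h\|_1\le s$ gives scores that are
\[
\le-\rho\theta\text{ on }S_U,\qquad \le\theta\text{ on }U,\qquad
\ge(1+\rho)\theta\text{ on }V\setminus S,\qquad \ge0\text{ on }V.
\]
Thus $1$-feasible means feasible. The weakened constraints of~\cite{worah}, if imposed on every vertex, imply $(2/\pi)$-feasibility. For $x\in(0,1)$ put
\[
\varphi_\rho(x)=\max\left\{0,\frac{2x-1-\rho}{1-\rho}\right\}\quad(\rho<1),\qquad\varphi_1(x)=0.
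\]

\begin{theorem}[Separation]\label{thm:sep}
Fix $\rho\in(0,1]$, $p_0,q_0\in(0,1)$ and $\gamma>0$. If some feasible subcohort has $p\ge p_0$ and $q\ge q_0$, then a $\rho$-feasible subcohort with $p\ge\varphi_\rho(p_0)$ and $q\ge\varphi_\rho(q_0)$ can be found in polynomial time. It is NP-hard to distinguish such instances from those in which every $\rho$-feasible subcohort has both $p\le\varphi_\rho(p_0)+\gamma$ and $q\le\varphi_\rho(q_0)+\gamma$.
\end{theorem}

Since $\varphi_\rho(1/2)=0$, a $\rho$-feasible output cannot approximate the cut or the sensitivity of the optimum within any constant factor, unless $\mathrm{P}=\mathrm{NP}$. This remains true when $|S_U^*|\ll|U|$: pad $U$ with copies of the origin, which impose no constraint and can never be selected.

\section{Conclusion and limitations}\label{sec:concl}
A linear relaxation of the subcohort program can be rounded with no loss, either to a random subcohort or to a test. In the three senses of Theorems~\ref{thm:spec}, \ref{thm:cut} and~\ref{thm:sep}, no efficient method does better, under standard complexity assumptions.

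All our guarantees concern the given dataset. They are relative to the optimum of the program of~\cite{worah}, which can be worse than the best half-space. In particular, the direction $w$ in Algorithm~\ref{alg:test} has no clinical meaning. The cut bound needs it only when $p(S^*)+q(S^*)<4/5$, where the benchmark is worse than chance. We have not optimized the constant $1/5$, and we do not determine the best cut value for $\kappa<1/4$. We report no experiments.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Proof of part (a)]
A half-open interval of length $a_u\le1$ contains at most one point of $r+\mathbb Z$, and contains one with probability $a_u$. So $\EE z_u=2a_u-1$, and likewise $\EE z_v=1-2b_v$. With these values, \eqref{eq:lp} is exactly~\eqref{eq:sep} in expectation.

Counting the points of $r+\mathbb Z$ in the union of the intervals gives $|S_U|=k$ and $|V\setminus S|\ge\lfloor\ell(k)\rfloor$. Also $\EE|V\setminus S|=\ell(k)$. Put $k^*=|S_U^*|$, so that $\ell(k^*)\ge|V\setminus S^*|$. The claim for target $k^*$ follows. With no target, $k\,\ell(k)\ge k^*\ell(k^*)$ gives the bound on the cut.

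Let $\mu=|U|/2$, and suppose that $k+1\le\mu/2$. The point with $h=0$, $a\equiv1/2$, $b\equiv0$ lies in $\cP$ and has $\sum_u a_u=\mu$. Taking a convex combination of it with a point attaining $\ell(k)$ gives
\[
(k+1)\,\ell(k+1)\ge\frac{(k+1)(\mu-k-1)}{\mu-k}\,\ell(k)\ge k\,\ell(k).
\]
This contradicts the choice of $k$. Hence $k+1>|U|/4$, and so $k\ge k^*$ whenever $k^*\le|U|/4$.
\end{proof}

\begin{lemma}\label{lem:thr}
Let $(h,a,b)\in\cP$, and draw $t$ uniformly from $[-\theta,2\theta)$, from $[-\theta,0)$ or from $[\theta,2\theta)$. The expected error rates of $T(h,t)$ are at most, respectively,
\[
\left(\tfrac23(1-\bar a),\tfrac23(1-\bar b)\right),\qquad\left(2(1-\bar a),0\right),\qquad\left(0,2(1-\bar b)\right).
\]
\end{lemma}
\begin{proof}
A vertex $u\in U$ is missed only if $t<\theta(1-2a_u)$. Such thresholds form a subset of $[-\theta,2\theta)$ of length $2\theta(1-a_u)$, disjoint from $[\theta,2\theta)$. A vertex $v\in V$ is selected only if $t\ge2\theta b_v$. Such thresholds form a subset of length $2\theta(1-b_v)$, disjoint from $[-\theta,0)$. Divide by the length of the window and average over the vertices.
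\end{proof}

\begin{proof}[Proof of part (b)]
Write $p^*,q^*$ for the values of $S^*$ and $p,q$ for those of the output. Let $M=pq$ and $\sigma=p^*+q^*$. We first prove four bounds:
\begin{align}
M&\ge(2\sigma-1)/3\quad\text{if }\sigma\ge4/5,\label{eq:f1}\\
M&\ge2q^*-1,\label{eq:f2}\\
M&\ge q^*/4,\label{eq:f3}\\
M&\ge\min\{4/25,\ p^*q^*\}.\label{eq:f4}
\end{align}

Every set $T$ satisfies $\cut(T)\ge p(T)+q(T)-1$. So Lemma~\ref{lem:thr}, with $h_1$ and the first window, gives a test with cut at least $1-\frac23(2-\sigma)=(2\sigma-1)/3$. If $\sigma\ge4/5$, this cut is at least $1/5$, and so the test is admissible. This proves~\eqref{eq:f1}. The same lemma, with $h_2$ and the third window, gives a test that contains $U$ and rejects a fraction at least $2q^*-1$ of $V$. This proves~\eqref{eq:f2}.

For the other two bounds, consider scores under $w$. Let $t_0$ be a median score of $U$ that is attained by a vertex of $U$. Let $p_-,p_+\le1/2$ be the fractions of $U$ scoring strictly below and strictly above $t_0$. Define $q_-,q_+$ in the same way for $V$. The two closed half-spaces at $t_0$ are admissible, with $(p,q)$ values
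\begin{equation}\label{eq:rays}
(1-p_-,\,q_-)\qquad\text{and}\qquad(1-p_+,\,q_+).
\end{equation}
If no vertex of $V$ scores $t_0$, then $q_-+q_+=1$. Thus $M\ge1/4$, and both bounds hold.

Otherwise, by the choice of $w$, all vertices scoring $t_0$ lie at a single point, which is occupied by both $U$ and $V$. Under the weights that witness the feasibility of $S^*$, this point has score in $[0,\theta]$. By~\eqref{eq:sep}, none of its vertices belongs to $S_U^*$ or to $V\setminus S^*$. Therefore
\[
p_-+p_+\ge p^*,\qquad q_-+q_+\ge q^*,
\]
and~\eqref{eq:rays} gives~\eqref{eq:f3}. For~\eqref{eq:f4}, assume by symmetry that $p_-\ge p_+$. If $p_-<1/5$, then $p^*<2/5$, and~\eqref{eq:rays} gives $M\ge\frac45\cdot\frac{q^*}2\ge p^*q^*$. If $p_-\ge1/5$, then the set scoring strictly below $t_0$ is also admissible, with values $(p_-,1-q_-)$. A weighted average of two admissible cuts gives
\[
M\ge(1-p_-)\cdot p_-(1-q_-)+p_-\cdot(1-p_-)q_-=p_-(1-p_-)\ge4/25.
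\]

{\em Cut:} If $\sigma<4/5$, then $p^*q^*<4/25$, and~\eqref{eq:f4} applies. Otherwise~\eqref{eq:f1} gives
\[
M-p^*q^*\ge\frac{2\sigma-1}3-\frac{\sigma^2}4=\frac{(3\sigma-2)(2-\sigma)}{12}\ge0.
\]

{\em Sensitivity:} If $p^*\le1/5$, then $p\ge p^*$ by admissibility.

{\em Specificity:} Let $p^*\le1/5$. The claim is equivalent to $p(1-q^*)\ge p^*(1-q)$, which is immediate if $q\ge q^*$. So let $q<q^*$. Then $0<q<1$ by~\eqref{eq:f3}. There are three cases.
\begin{itemize}
\item If $q^*\le1/2$, then $q(1-q)\le q^*(1-q^*)$. Hence
\[
\frac{p(1-q^*)}{1-q}=\frac{M(1-q^*)}{q(1-q)}\ge\frac M{q^*}\ge p^*.
\]
\item If $1/2<q^*\le7/10$, the same quantity is at least $4M(1-q^*)$. By~\eqref{eq:f3}, this is at least $q^*(1-q^*)\ge0.21>p^*$.
\item If $q^*>7/10$, then $p,q\ge M\ge2q^*-1$ by~\eqref{eq:f2}. So $p\ge2/5\ge2p^*$ and $1-q\le2(1-q^*)$.\qedhere
\end{itemize}
\end{proof}

\section{Hard instances for the remaining theorems}\label{app:hard}
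We use the following form of Smooth Label Cover, from~\cite{grsw} as stated in~\cite[Theorem 2.1]{brs}. An instance is a regular graph on $[N]$, with a map $\pi_{e,i}:[R]\to[R']$ for each edge $e$ and each endpoint $i$ of $e$. A labeling $A:[N]\to[R]$ satisfies $e=\{i,j\}$ if $\pi_{e,i}(A(i))=\pi_{e,j}(A(j))$.

\begin{theorem}[\cite{grsw,brs}]\label{thm:slc}
For all $\zeta,\chi>0$ there are integers $R,R'$, and an integer $D$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies every edge from those in which every labeling satisfies less than a $\zeta$ fraction. This holds for instances with the following properties.
\begin{enumerate}
\item[(i)] For each vertex $i$ and labels $\alpha\ne\beta$, at most a $\chi$ fraction of the edges $e$ at $i$ have $\pi_{e,i}(\alpha)=\pi_{e,i}(\beta)$.
\item[(ii)] Every fiber of every $\pi_{e,i}$ has at most $D$ elements.
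\item[(iii)] For every $\tau>0$, any $\tau N$ vertices induce at least a $\tau^2/2$ fraction of the edges.
\end{enumerate}
\end{theorem}

In the rest of the paper, $h_1,\dots,h_N$ denote the blocks of a vector $h\in(\RR^R)^N$. Given $\tau$, call a block \emph{flat} if $\|h_i\|_\infty\le\tau\|h_i\|_2$.

\begin{lemma}\label{lem:sub}
For each $\tau\in(0,1)$ there is an $R$ for which the following problem is NP-hard. The input is a rational subspace $L\subseteq(\RR^R)^N$ such that all blocks of any $h\in L$ have the same coordinate sum. One must distinguish:
\begin{itemize}
\item {\rm YES:} some $h\in L$ has a standard basis vector in every block;
\item {\rm NO:} every $h\in L$ has at most $\tau N$ blocks that are not flat.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:slc} with $\zeta=\tau^6/100$ and $\chi=\tau^6/(1024D^4)$. Define $L$ by the equality of all block sums, together with the equations
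\begin{equation}\label{eq:fold}
\sum_{\alpha\in\pi_{e,i}^{-1}(l)}h_i(\alpha)=\sum_{\beta\in\pi_{e,j}^{-1}(l)}h_j(\beta)\qquad(e=\{i,j\},\ l\in[R']).
\end{equation}
A labeling $A$ that satisfies every edge gives the YES case, with $h_i=e_{A(i)}$.

Suppose that $h\in L$ has more than $\tau N$ non-flat blocks. For each of them put
\[
A_i=\{\alpha:|h_i(\alpha)|\ge\tau\|h_i\|_2/2\},\qquad
B_i=\{\alpha:|h_i(\alpha)|\ge\tau\|h_i\|_2/(4D)\}.
\]
Then $1\le|A_i|\le4/\tau^2$ and $|B_i|\le16D^2/\tau^2$. By (i), the map $\pi_{e,i}$ fails to be injective on $B_i$ for at most a fraction $\chi|B_i|^2/2\le\tau^2/8$ of the edges at $i$. By (iii), at least a fraction $\tau^2/2-2\cdot\tau^2/8=\tau^2/4$ of all edges therefore join two non-flat blocks and have this injectivity at both ends.

Take such an edge $e=\{i,j\}$, with $\|h_i\|_2\ge\|h_j\|_2$. Choose $\alpha$ with $|h_i(\alpha)|>\tau\|h_i\|_2$, and let $l=\pi_{e,i}(\alpha)$. The other labels in this fiber lie outside $B_i$. By (ii), the left side of~\eqref{eq:fold} has absolute value at least $\frac34\tau\|h_i\|_2\ge\frac34\tau\|h_j\|_2$. On the right side, at most one label lies in $B_j$, and the others contribute at most $\frac14\tau\|h_j\|_2$. So some $\beta\in A_j$ has $\pi_{e,j}(\beta)=l$.

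Label each non-flat $i$ independently and uniformly from $A_i$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\tau^2/4)^3>\zeta$. So no such $h$ exists when every labeling satisfies less than a $\zeta$ fraction.
\end{proof}

{\em Groups:} We turn $L$ into subcohort instances with $\theta=1$, $s=N$ and $d=RN$. Let $\Pi$ be the orthogonal projection onto $L$, which is rational and computable in polynomial time. Let $Y$ be a random variable with finitely many rational values and rational probabilities. A \emph{$Y$-group} is a multiset of points whose uniform distribution is the following. Choose $i\in[N]$ uniformly, and let $y\in\RR^R$ consist of independent copies of $Y$. Place $y$ in block $i$, put zeros elsewhere, and apply $\Pi$. Under weights $g$, the score of this point is
\begin{equation}\label{eq:score}
\langle h_i,y\rangle,\qquad\text{where }h=\Pi g\in L.
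\end{equation}
In the YES case, the vector given by Lemma~\ref{lem:sub} has $\ell_1$ norm $N$, and its scores on a $Y$-group have the law of $Y$. We use a constant number of fixed laws in fixed rational proportions. By repeating points, this takes $O(N)$ vertices.

Let $c=(\frac12,\frac12)$. For $\Gamma\subseteq[0,1]^2$, put $\Gamma^\star=\{c+\psi(y-c):y\in\Gamma,\ \psi\in[-1,1]\}$. Distances below are in the maximum norm.

\begin{lemma}\label{lem:hard}
Fix $P,Q,\lambda\in[0,1]$ and $\gamma>0$. Let $\Gamma$ be a polygonal path from $(0,1)$ to $(1,0)$ through $(P,1)$ and $(1,Q)$, whose first coordinate never decreases and whose second never increases. It is NP-hard to distinguish:
\begin{itemize}
\item {\rm YES:} some feasible subcohort has $p\ge P+(1-P)\frac{1-\lambda}2-\gamma$ and $q\ge Q+(1-Q)\frac\lambda2-\gamma$;
\item {\rm NO:} every test has $(p,q)$ within distance $\gamma$ of $\Gamma^\star$.
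\end{itemize}
\end{lemma}
\begin{proof}
{\em Construction:} Fix a rational $\xi$ with $0<\xi<\min\{\gamma,1\}/4$. Choose a staircase $\Gamma'$ from $(0,1)$ to $(1,0)$ with rational corners, all of whose points are within $\xi$ of $\Gamma$. Its steps $r=1,\dots,K$ go right or down, and may have length zero. We choose it so that the first step goes right by at least $P-\xi$ and the last goes down by at least $Q-\xi$.

Choose rationals $\mu_1<\dots<\mu_K$ with $\mu_1=-1-\xi$, with $\mu_K=2+\xi$, and with all the others in $[\xi,1-\xi]\cap[\lambda-2\xi,\lambda+2\xi]$. Let $\Delta$ be the least gap between them. Fix an integer $J\ge\lceil\log_2(1+8/\Delta)\rceil/\xi$.

For each step $r$ and each $j\in[J]$, define $Y_{r,j}$ as follows.
\begin{itemize}
\item If step $r$ goes right, let $X_r\in\{-1,1\}$ have mean $\mu_r+\xi$, and put $Y_{r,j}=X_r-Z_{r,j}$.
\item If step $r$ goes down, let $X_r\in\{0,2\}$ have mean $\mu_r-\xi$, and put $Y_{r,j}=X_r+Z_{r,j}$.
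\end{itemize}
Here $Z_{r,j}$ is independent of $X_r$. It equals $B=\xi+(4^j-\Var X_r)/\xi$ with probability $\xi/B$, and equals $0$ otherwise. Its mean is $\xi$ and its variance is $4^j-\Var X_r$. So $Y_{r,j}$ has mean exactly $\mu_r$ and standard deviation exactly $2^j$.

Let $C=\max_{r,j}\EE|Y_{r,j}-\mu_r|^3/8^j$, and apply Lemma~\ref{lem:sub} with $\tau=\xi/(C+1)$. Let $G_r$ be a union of $Y_{r,j}$-groups of equal size, one for each $j\in[J]$. Put $G_r$ in $U$ if step $r$ goes right, and in $V$ otherwise. Its share of that side is the length of step $r$.

{\em YES case:} Under the vector from Lemma~\ref{lem:sub}, all scores are at most $1$ on $U$ and at least $0$ on $V$. Select the vertices of $U$ scoring at most $-1$ and the vertices of $V$ scoring less than $2$. This subcohort is feasible. It contains all of $G_1$, and a fraction at least $(1-\lambda-3\xi)/2$ of every other $G_r$ in $U$. It rejects all of $G_K$, and a fraction at least $(\lambda-3\xi)/2$ of every other $G_r$ in $V$. The claimed bounds follow, with error at most $3\xi$.

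{\em NO case:} Consider a test $T(g,t)$. Let $h=\Pi g$, let $m$ be its common block sum, and put $t_r=t-m\mu_r$. Increasing $t$ slightly does not change the test, so we may assume that every $t_r$ is nonzero. With $\Phi$ the standard normal distribution function, define for $x\ne0$
\[
H(x)=\frac1{NJ}\sum_{i=1}^N\sum_{j=1}^J\left(2\Phi\Big(\frac{x}{2^j\|h_i\|_2}\Big)-1\right),
\]
where a term with $h_i=0$ means $\sign x$. The function $H$ is odd and nondecreasing, and $0<H(x)\le1$ for $x>0$. In $H(2x)-H(x)$ the sum over $j$ telescopes, so
\begin{equation}\label{eq:slow}
0\le H(2x)-H(x)\le1/J\qquad(x>0).
\end{equation}

Let $f_r$ be the probability that the test selects a point drawn from the distribution defining $G_r$. We use the Berry--Esseen theorem: for independent centered $W_\alpha$ with total variance $1$, the distribution function of $\sum_\alpha W_\alpha$ is uniformly within $\sum_\alpha\EE|W_\alpha|^3$ of $\Phi$. On a nonzero flat block $i$ of a $Y_{r,j}$-group, the score~\eqref{eq:score} has mean $m\mu_r$ and standard deviation $2^j\|h_i\|_2$. The error in the theorem is at most $C\|h_i\|_\infty/\|h_i\|_2\le C\tau$. If $h_i=0$, then $m=0$ and the score is $0$, so our convention for $H$ is exact. The non-flat blocks contribute an error of at most $\tau$. Therefore
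\begin{equation}\label{eq:be}
\left|f_r-\frac{1+H(t_r)}2\right|\le(C+1)\tau=\xi.
\end{equation}

Let $r_0$ minimize $|t_r|$. Put $t_{\max}=\max_r|t_r|$ and $\psi=H(t_{\max})\in(0,1]$. For $r\ne r_0$ we have $2|t_r|\ge|t_r-t_{r_0}|\ge|m|\Delta$. Since $\mu_K-\mu_1\le4$, it follows that
\[
t_{\max}\le|t_r|+4|m|\le(1+8/\Delta)\,|t_r|.
\]
By~\eqref{eq:slow} and the choice of $J$, we get $|H(t_r)-\psi\sign t_r|\le\xi$ for $r\ne r_0$. Put $\omega_r=\sign t_r$ for these $r$, and put $\omega_{r_0}=H(t_{r_0})/\psi\in[-1,1]$. By~\eqref{eq:be}, the vector $f$ is within $2\xi$ of $(\mathbf 1+\psi\omega)/2$.

If $m\neq0$, then $t_r$ is strictly monotone in $r$, so it has one sign before $r_0$ and the opposite sign after. If $m=0$, then all $t_r$ are equal. In both cases $\omega$ or $-\omega$ has the form $(1,\dots,1,x,-1,\dots,-1)$ with $x\in[-1,1]$, where either run may be empty.

The pair $(p,q)$ is an affine function of $f$, and this function does not increase distances. It sends $\mathbf 1/2$ to $c$. It sends each vector $(1,\dots,1,\frac{1+x}2,0,\dots,0)$ to a point of $\Gamma'$. So it sends $(\mathbf 1+\psi\omega)/2$ to $c\pm\psi(y-c)$ for some $y\in\Gamma'$. Hence $(p,q)$ is within $3\xi<\gamma$ of $\Gamma^\star$.
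\end{proof}

\section{Proof of Theorem~\ref{thm:spec}}
\begin{proof}
Find a point of $\cP$ with $\bar a\ge1-\varepsilon$ and $\bar b\ge1-\delta$. Lemma~\ref{lem:thr} gives the first three points in~\eqref{eq:hull}. The tests that select no one and everyone give the last two. A random choice among these five procedures gives any convex combination.

Now suppose that $(e_U,e_V)$ is not coordinatewise at least any point of~\eqref{eq:hull}. Separating it from the sum of that polygon and the nonnegative quadrant gives a $\nu\in[0,1]$ for which
\begin{equation}\label{eq:e0}
\nu e_U+(1-\nu)e_V<e_0:=\min\left\{\tfrac23\big(\nu\varepsilon'+(1-\nu)\delta'\big),\ 2\nu\varepsilon',\ 2(1-\nu)\delta',\ \nu,\ 1-\nu\right\}
\end{equation}
holds with $(\varepsilon',\delta')=(\varepsilon,\delta)$. By continuity, we can keep~\eqref{eq:e0} while taking rational $\nu\in(0,1)$, $\varepsilon'<\varepsilon$ and $\delta'<\delta$. The first three terms of the minimum show that there is a $\lambda\in[0,1]$ with
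\[
2-\frac{2(1-\nu)\delta'}{e_0}\le\lambda\le\frac{2\nu\varepsilon'}{e_0}-1.
\]
Put $P=1-e_0/\nu$ and $Q=1-e_0/(1-\nu)$, both of which lie in $[0,1]$. Apply Lemma~\ref{lem:hard} to the path $\Gamma$ with corners $(0,1),(P,1),(1,Q),(1,0)$. Take a rational $\gamma>0$ smaller than $\varepsilon-\varepsilon'$, $\delta-\delta'$ and the gap in~\eqref{eq:e0}.

In the YES case, some feasible subcohort has error rates at most
\[
\frac{e_0(1+\lambda)}{2\nu}+\gamma\le\varepsilon
\qquad\text{and}\qquad
\frac{e_0(2-\lambda)}{2(1-\nu)}+\gamma\le\delta.
\]
For the NO case, consider the weighted error $e=\nu(1-p)+(1-\nu)(1-q)$. At the corners of $\Gamma$ it equals $\nu,e_0,e_0,1-\nu$, all of which lie in $[e_0,1-e_0]$. At $c$ it equals $1/2$. So it lies in $[e_0,1-e_0]$ on all of $\Gamma^\star$, and every test has $e\ge e_0-\gamma$.

Suppose that an algorithm achieves $(e_U,e_V)$. Run it for its allotted time, and accept if it outputs a test with $e<e_0-\gamma$. This never happens in the NO case. In the YES case it happens with constant probability, by Markov's inequality. Hence $\mathrm{NP}=\mathrm{RP}$.
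\end{proof}

\section{Proof of Theorem~\ref{thm:cut}}
\begin{proof}
An optimal subcohort has $p^*+q^*\ge2\sqrt\kappa\ge1$, so~\eqref{eq:f1} gives the first claim.

Let $M_0=(4\sqrt\kappa-1)/3\in[1/3,1)$, and choose $M$ with $M_0<M<\min\{1,M_0+\gamma/2\}$. Put $M'=\max\{M,1/2\}$. Apply Lemma~\ref{lem:hard} with $P=Q=M$, with $\lambda=1/2$, with a small error $\gamma'$, and with the path $\Gamma$ whose corners are
\[
(0,1),\quad(M,1),\quad(M',M'),\quad(1,M),\quad(1,0).
\]
In the YES case, some feasible subcohort has $p,q\ge(1+3M)/4-\gamma'$. This exceeds $\sqrt\kappa$ for small $\gamma'$.

We claim that the product of the coordinates is at most $M$ at every point $c+\psi(y-c)$ of $\Gamma^\star$. By symmetry, let $y$ lie on one of the first two edges of $\Gamma$.

Suppose that $\psi\ge0$. The point $y$ is coordinatewise at most some point of the segment from $c$ to $(M,1)$, and hence so is $c+\psi(y-c)$. Along that segment the product is $(1+x)(1+(2M-1)x)/4$, for $x\in[0,1]$. Its derivative $(M+(2M-1)x)/2$ is nonnegative because $M\ge1/3$. So the product is at most its value $M$ at $x=1$.

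Suppose that $\psi<0$. The point then lies between $c$ and $y'=(1,1)-y$. If $y$ is on the first edge, the coordinates of $y'$ sum to at most $1$, and the product is at most $1/4$. If $y$ is on the second edge, then $y'\le(1-M,1/2)\le(2/3,1/2)$, and the product is at most $1/3$. This proves the claim.

In the NO case, every test therefore has cut at most $M+2\gamma'$. This is less than $M_0+\gamma$ for small $\gamma'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}
\begin{proof}
Put $\eta=(1+\rho)/2$. Find $(h,a,b)\in\cP$ with $\bar a\ge p_0$ and $\bar b\ge q_0$, and take
\[
S=\{u\in U:a_u\ge\eta\}\cup\{v\in V:b_v<\eta\}.
\]
By~\eqref{eq:lp}, this subcohort is $\rho$-feasible. Moreover $p_0\le p(S)+(1-p(S))\eta$, which gives $p(S)\ge\varphi_\rho(p_0)$. The same argument applies to $q(S)$.

For the hardness, choose rationals $P,Q<1$ that exceed $\varphi_\rho(p_0)$ and $\varphi_\rho(q_0)$, respectively, by less than $\gamma/2$. Then $P+(1-P)\eta>p_0$ and $Q+(1-Q)\eta>q_0$. Choose a rational $\eta'\in(1/2,\eta)$ for which both inequalities still hold with $\eta'$ in place of $\eta$. Apply Lemma~\ref{lem:sub} with a small $\tau$, and build the following instance.
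\begin{itemize}
\item A fraction $P$ of $U$ is a group for the constant $-1$. The rest is a $Y$-group, where $Y\in\{-1,1\}$ equals $-1$ with probability $\eta'$.
\item A fraction $Q$ of $V$ is a group for the constant $2$. The rest is a $Y'$-group, where $Y'\in\{0,2\}$ equals $2$ with probability $\eta'$.
\end{itemize}
In the YES case, the vector from Lemma~\ref{lem:sub} witnesses a feasible subcohort with $p=P+(1-P)\eta'\ge p_0$ and $q=Q+(1-Q)\eta'\ge q_0$.

In the NO case, let $g$ witness that $S$ is $\rho$-feasible, and let $h=\Pi g$ have block sum $m$. Each vector $2e_\alpha$ occurs in each block of the $Y'$-group, so all entries of $h$ are nonnegative. The all-ones vector occurs in the $Y$-group, so $m\le1$. A flat block therefore satisfies $\|h_i\|_2^2\le m\|h_i\|_\infty\le\tau\|h_i\|_2$, and so $\|h_i\|_2\le\tau$.

On such a block, the scores in the $Y$-group and in the $Y'$-group have variance at most $\tau^2$. Their means are, respectively,
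\[
m(1-2\eta')\ge-\rho+2(\eta-\eta')\qquad\text{and}\qquad2m\eta'\le1+\rho-2(\eta-\eta').
\]
Put $\gamma'=\tau+\tau^2/(4(\eta-\eta')^2)$. By Chebyshev's inequality, at most a fraction $\gamma'$ of the $Y$-group scores $-\rho$ or less, and at most a fraction $\gamma'$ of the $Y'$-group scores $1+\rho$ or more. Thus $p(S)\le P+\gamma'$ and $q(S)\le Q+\gamma'$. Choosing $\tau$ so that $\gamma'\le\gamma/2$ completes the proof.
\end{proof}

\end{document}
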